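# Leaf removal is as strong as any local algorithm for nearly solving XORSAT on tree-like graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized greedy leaf removal procedure (GLRB) for bipartite $z$-matchings is also a solver for linear systems in which every in-vertex, or check, carries $z$ equations in general position. The binary case with $z=1$ is XORSAT. We prove that, on tree-like graphs of bounded degree, GLRB can replace any local algorithm that nearly solves such a system.

Let the graph have $n$ vertices and be a tree up to distance $r+2$ from all but $\varepsilon n$ checks. Suppose that some $r$-round algorithm violates at most $\varepsilon n$ checks on average for a random solvable right-hand side. Then, after the deletion of $O(n/\ln(1/\varepsilon))$ checks, GLRB removes all remaining checks in $O(r\ln(1/\varepsilon))$ rounds. The constants depend only on the maximum degree. The graph need not be random, and the algorithm may be nonlinear, quantum, and designed for the given graph.

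For uncorrelated random graphs with arbitrary degree distributions of finite mean, we also show that the percolation equations of GLRB decide exactly whether local algorithms can reach arbitrarily small energy.

## I. Introduction

Many problems on sparse graphs can be simplified by steps that are visibly harmless. When such steps run out, they leave a core, and the birth of this core is a percolation transition that can often be located exactly. It is much harder to say what the transition means. It might be a real obstacle to local computation, or only the point where one simple method stops.

The standard example is the greedy leaf removal of Karp and Sipser [2]. Zhao [1] extended it to bipartite $z$-matchings, where it is called GLRB. He derived its percolation equations for arbitrary uncorrelated degree distributions and noted that they contain the leaf removal analysis of XORSAT [3,4]. He also found that the equations miss the core of a structured real network, and asked whether the percolation transitions correspond to clustering transitions. For approximate $z$-matching the core is no obstacle, because local algorithms find nearly maximum matchings on all graphs of bounded degree [5].

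For random $k$-XORSAT, the core appears exactly when the solutions split into clusters [6,7]. Yung [8] proved that certain sequential local algorithms fail beyond this point, for $k\ge9$ or $k\ge13$ depending on the local rule. Belief propagation guided decimation is analyzed in [9]. Other limits on classical and quantum local algorithms are known for random or specially chosen instances [10–12]. These results do not tell us on which graphs local algorithms succeed. Degree statistics cannot tell us either: spatially coupled hypergraphs have nearly the same local statistics as random ones, yet can be peeled at much higher densities [13].

In this paper we answer that question for linear systems with $z$ equations at each in-vertex. Our contributions are as follows.

1. On locally tree-like graphs of bounded degree, some local algorithm reaches arbitrarily small energy if and only if GLRB finishes in boundedly many rounds after an arbitrarily small fraction of deletions. For a fixed fraction of deletions, GLRB needs only a constant times as many rounds as that algorithm (Theorem 1).
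2. On such graphs, this property therefore depends on neither the field nor the coefficients. Nonlinear, randomized and quantum processing do not enlarge the class of graphs that have it (Corollary 1).
3. On uncorrelated random graphs, the equations of [1] give the exact boundary for all algorithms with a bounded number of rounds (Theorem 2).

The main point of Theorem 1 is that the energy bound $\varepsilon$ does not depend on the number of rounds $r$. If violated checks are so rare that a typical $r$-neighborhood has none, the result follows by changing one input and watching the output. For fixed $\varepsilon$ and large $r$, a neighborhood can contain a huge number of violated checks, and the algorithm can move them when the input changes.

We use several known ideas. Perturbing the input of a local algorithm is the basis of overlap gap arguments [10]. Running an algorithm on a covering graph goes back to Angluin [14], and random lifts give entropy inequalities for local processes [15]. Sparseness of small subgraphs is used for XORSAT in [7], and our closure operation is related to closures on expanders in proof complexity [16].

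Section II defines the systems and the algorithms. Section III proves the main theorem. Section IV treats random graphs and discusses the hypotheses. Section V concludes, and three appendices contain the auxiliary proofs.

## II. Model

Let $B$ be a bipartite graph with out-vertices $V_+$, called *variables*, and in-vertices $V_-$, called *checks*. Put $V=V_+\cup V_-$ and $n=|V|$. Graphs are simple except in the random model of Section IV.

Fix $z\ge1$ and a finite field $\mathbb F$. Each edge $ji$ carries a vector $a_{ji}\in\mathbb F^z$. We assume *general position*: any $z$ or fewer of the vectors at one check are linearly independent. The system $Ax=b$ is

$$
\sum_{i\in\partial j}a_{ji}x_i=b_j\in\mathbb F^z,\qquad j\in V_- .
$$

For $z=1$ and $\mathbb F=\mathbb F_2$ this is XORSAT. The input is $b=Ax^*$, where $x^*$ is uniformly random. Thus $b$ is uniform among the solvable right-hand sides. Any solution is accepted. The *energy* of an algorithm is the expected number of checks violated by its output, divided by $n$.

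An *$r$-local algorithm* has a processor at every vertex. Check $j$ receives $b_j$, neighbors exchange messages for $r$ synchronous rounds, and variable $i$ outputs $x_i$. Message sizes and computation are unrestricted. Each vertex may have its own program, chosen with full knowledge of $B$ and $A$ and defined for all inputs. The processors may share classical randomness. They may also be quantum, with no entanglement before the first round.

We use only two features of this model. First, the programs can be run on any covering graph of $B$. Second, the joint law of the outputs on a set of vertices depends only on the programs and inputs in the $r$-neighborhood of that set.

We run GLRB in two stages, each in parallel rounds.

*The in-leaf stage.* Start with $L_0=R_0=\varnothing$. Let $L_t$ be the set of checks with at most $z$ edges to $V_+\setminus R_{t-1}$, and let $R_t$ be the set of all their neighbors. These are the in-leaves and out-roots of [1]. After $t$ rounds, delete $L_t\cup R_t$. If variable $i$ first appears in $R_t$, choose a neighbor $c(i)\in L_t$. Each check is chosen by at most $z$ variables.

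*The out-leaf stage.* For a set $K$ of vertices of the graph on which this stage is run, define the *slack* of $v\in K$ by

$$
\sigma_K(v)=
\begin{cases}
\#\{\text{edges from } v \text{ into } K\}-2, & v \text{ a variable},\\
z-1-\#\{\text{edges from } v \text{ leaving } K\}, & v \text{ a check}.
\end{cases}
$$

Start with all vertices, and in each round remove those of negative slack. Such a variable is an out-leaf or is isolated. Such a check is an in-root, since it has received $z$ out-leaves. Slack is increasing in $K$, so deleting checks in advance can only speed up this stage.

By *$t$ rounds of GLRB* we mean $t$ rounds of the in-leaf stage, followed by $t$ rounds of the out-leaf stage on the graph that is left. We call $B$ *$(t,\theta)$-removable* if there is a set $\Sigma$ of at most $\theta n$ checks such that $t$ rounds of GLRB remove every check of $B-\Sigma$. This is a property of $B$ and $z$ alone.

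## III. Theory

### A. The main theorem

**Theorem 1.**

(a) *If $B$ is $(t,\theta)$-removable, then some deterministic linear $4t$-local algorithm has energy at most $\theta$.*

(b) *For every $\Delta$ there is a constant $C$ with the following property. Let $r\ge1$ and $0<\varepsilon<1$. Suppose that $B$ has maximum degree at most $\Delta$, and that the ball of radius $r+2$ is a tree around all but at most $\varepsilon n$ checks. If some $r$-local algorithm has energy at most $\varepsilon$, then $B$ is $(t,\theta)$-removable with*

$$
\theta=\frac{C}{\ln(1/\varepsilon)}\qquad\text{and some}\qquad t\le r\ln(1/\varepsilon).
$$

**Corollary 1.** *Consider a sequence of systems whose graphs have bounded degree and $o(n)$ cycles of each fixed length. The following are equivalent.*

- *For every $\varepsilon>0$ there is an $r$ such that, for all large $n$, some $r$-local algorithm has energy at most $\varepsilon$.*
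- *For every $\theta>0$ there is a $t_0$ such that, for all large $n$, the graph is $(t,\theta)$-removable for some $t\le t_0$.*

The corollary follows at once from the theorem. Part (a) is the familiar solution by substitution [3,4,17], recalled in Appendix A. The rest of this section proves (b).

The idea is to change the input at a check that leaf removal fails to reach. The change in the output must then spread along a tree that branches often and ends at violated checks. On a suitable covering graph, only a few checks can be roots of such trees.

Throughout, $\Delta,\ell\ge2$ are integers and

$$
\eta=\frac1{24\Delta\ell}.
$$

### B. Pruning and the spread of a perturbation

A *weak component* of $K$ is a connected component of the subgraph induced by $\{v\in K:\sigma_K(v)\le0\}$. It is *unstable* if it contains a vertex of negative slack or has at least $\ell$ vertices. Otherwise it is *stable*. Let $Z(K)$ be the union of the unstable components. Given $K_0\subseteq V$, define the *pruning sequence*

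$$
K_{\tau+1}=K_\tau\setminus Z(K_\tau),
$$

where slack is computed in $B$.

**Lemma 1.** *Let $B$ have maximum degree at most $\Delta$, and let $K_0=V\setminus D$. For every $T$ there is a set $\Sigma$ of at most $\Delta|D|+n/\ell$ checks such that $2\ell T+1$ rounds of the out-leaf stage on $B-\Sigma$ leave only vertices of $K_T$.*

*Proof.* Put into $\Sigma$ all checks that are in $D$ or adjacent to it. After one round, only vertices of $K_0$ remain.

For each $\tau<T$ and each unstable component of $K_\tau$, choose a maximal family of disjoint connected $\ell$-vertex subsets of the component. Put one check from each subset into $\Sigma$. All these subsets are disjoint, so this costs at most $n/\ell$ checks.

Every vertex of an unstable component is within distance $2\ell-2$, inside the component, of a vertex that is in $\Sigma$ or has negative slack. For a component with at least $\ell$ vertices this follows from maximality, and a smaller component contains a vertex of negative slack. A vertex with $\sigma_{K_\tau}\le0$ acquires negative slack as soon as one of its neighbors in $K_\tau$ is gone. Hence, once only vertices of $K_\tau$ remain, $2\ell$ more rounds remove $Z(K_\tau)$. ∎

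For $y\in\mathbb F^{V_+}$, call a variable *active* if $y_i\ne0$. Call a check active if it has an active neighbor. Let $v\in K$ be an active variable, or an active check with $(Ay)_v=0$. Then

$$
\#\{\text{edges from } v \text{ to active vertices of } K\}\ \ge\ \sigma_K(v)+2. \tag{1}
$$

For a variable this is an equality. For a check, general position forces at least $z+1$ edges to active variables, and only $z-1-\sigma_K(v)$ edges leave $K$.

If a check $j\in K$ has $\sigma_K(j)\ge0$, then the vectors on its edges leaving $K$ span a proper subspace of $\mathbb F^z$. Call any vector outside this subspace a *kick* for $(j,K)$. If $(Ay)_j$ is a kick, then $j$ has an active neighbor in $K$.

### C. Closed sets

Let $G$ be a graph of maximum degree at most $\Delta$ whose vertices are divided into classes, and fix a number $M$. A vertex set is *small* if it has at most $M$ vertices in each class. Write $e(U)$ for the number of edges inside $U$, and $e(W,U)$ for the number between two disjoint sets.

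A small set $U$ is *$a$-closed* if

$$
e(S)-e(U)\le(1+a)\,|S\setminus U|\qquad\text{for every small } S\supseteq U .
$$

We call $G$ *sparse* if the empty set is $\eta$-closed.

**Lemma 2.** *Let $U$ be $a$-closed with $0\le a\le2\eta$, and let $U\cup X$ be small. There is an $(a+\eta)$-closed set $\bar U\supseteq U\cup X$ with $|\bar U\setminus U|\le2|X|/\eta$.*

*Proof.* Let $\bar U$ maximize $\Phi(S)=e(S)-(1+a+\eta)|S|$ over the small sets $S\supseteq U\cup X$. By maximality, $\bar U$ is $(a+\eta)$-closed. Since $U$ is $a$-closed,

$$
\Phi(U)-2|X|\le\Phi(U\cup X)\le\Phi(\bar U)\le\Phi(U)-\eta\,|\bar U\setminus U| .
$$

This gives the size bound. ∎

We will compare two outputs, each with its own violated checks. The next lemma allows us to close these two sets separately. This matters because neither closure may depend on where the input was changed.

**Lemma 3.** *Let $U,U'$ be $3\eta$-closed. Let $Y$ be a connected subgraph with a vertex $j$ of positive degree, such that $U\cup Y$ and $U'\cup Y$ are small. Assume the following about the vertices of $Y$ outside $U\cup U'\cup\{j\}$.*

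- *All of them have degree at least $2$ in $Y$.*
- *Those of degree exactly $2$ contain no path of $Y$ on $\ell$ vertices.*

*Then the ball of radius $2\ell$ around $j$ meets $U\cup U'$ or contains a cycle of $Y$.*

*Proof.* Suppose that the ball misses $U\cup U'$. Let $W$ be the vertex set of the component of $j$ in $Y-(U\cup U')$. Apply closedness to $U\cup W$ and to $U'\cup W$, and add the two inequalities:

$$
\sum_{v\in W}\deg_Y v\ \le\ 2e(W)+e(W,U)+e(W,U')\ \le\ (2+6\eta)|W| .
$$

Let $p$ be the number of vertices of $W\setminus\{j\}$ with degree at least $3$. The left side is at least $2|W|+p-1$.

Every remaining vertex of $W\setminus\{j\}$ lies on a path of fewer than $\ell$ vertices of degree $2$, attached to $j$ or to one of these $p$ vertices. Thus $|W|\le(p+1)\Delta\ell$, and

$$
p-1\le6\eta\Delta\ell\,(p+1)=\frac{p+1}4 .
$$

So $p\le1$, and every vertex of $W$ is within distance $2\ell-1$ of $j$. Then $W$ has no neighbor in $U\cup U'$, so $W$ is all of $Y$. Now $Y$ has an edge and at most one vertex of degree $1$. It therefore contains a cycle. ∎

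### D. Lifts and free checks

An *$N$-lift* $\tilde B$ replaces each vertex of $B$ by a *fiber* of $N$ copies, and each edge by a perfect matching between the two fibers. Copies inherit coefficients and programs. We write $\tilde S$ for the union of the fibers over a set $S$. The graph $B$ itself need not be sparse, but it always has sparse lifts.

**Lemma 4.** *Let $\delta=(2\mathrm e\,4^\Delta)^{-1/\eta}$. If $B$ has maximum degree at most $\Delta$, then for all large $N$ it has an $N$-lift that is sparse, with the fibers as classes and $M=\delta N$.*

The proof is in Appendix B. Note that $\delta$ does not depend on $n$.

Changing one coordinate of a solvable input may make it unsolvable. Away from the in-leaves, a local algorithm cannot notice this.

**Lemma 5.** *Let $t\ge r+2$, and let $\xi\in(\mathbb F^z)^{V_-}$ vanish on $L_t$. If the ball of radius $r+2$ around a check $j$ is a tree, then $Ax^*$ and $Ax^*+\xi$ have the same law on the checks within distance $r+1$ of $j$. An $r$-local algorithm therefore violates $j$ with the same probability under both inputs.*

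*Proof.* It suffices to find $y$ with $Ay=\xi$ on these checks, because $x^*+y$ is uniform. By linearity, assume that $\xi$ is supported on one of them, say $h\notin L_t$. These checks and their neighbors form a tree, which we root at $h$.

The check $h$ has at least $z+1$ neighbors outside $R_{t-1}$. Use $z$ of them to produce $\xi_h$, and give the others the value $0$.

Now proceed outward. If the parent of a check has value $0$, give all its children the value $0$. Otherwise, if the check has depth $2d$, its parent lies outside $R_{t-d}$ by induction. Hence the check lies outside $L_{t-d}$, where $t-d\ge1$ because $d\le r+1$. It therefore has at least $z$ children outside $R_{t-d-1}$. Use $z$ of them to cancel the contribution of the parent, and give the others the value $0$. ∎

The last lemma, proved in Appendix A, joins the two stages of GLRB.

**Lemma 6.** *Suppose that $t$ rounds of the out-leaf stage alone, run on $B-\Sigma$, leave no check outside $L_t$, where $L_t$ is computed in $B$. Then $B$ is $(t,z|\Sigma|/n)$-removable.*

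### E. Proof of Theorem 1(b)

We may assume that $\theta<1$. We may also assume that $z<\Delta$, since otherwise every check is an in-leaf. Put

$$
\ell=\lceil2\Delta/\theta\rceil,\qquad T=r+2,\qquad t=2\ell T+1,\qquad F=V_-\setminus L_t .
$$

We have $\varepsilon=\mathrm e^{-C/\theta}$ and $1/\delta=\mathrm e^{O_\Delta(\ell)}$. For large enough $C=C(\Delta)$, it follows that $t\le r\ln(1/\varepsilon)$ and

$$
\varepsilon\left(1+\frac{24\Delta}{\eta\delta}+\frac{36\Delta^{2\ell+1}}{\eta}\right)\le\frac1\ell . \tag{2}
$$

Take the lift of Lemma 4, with $N$ large in terms of all other parameters, including $n$. Run the algorithm on it with input

$$
b=\tilde Ax^*+\xi ,
$$

where $x^*$ is uniform on the lifted variables, and $\xi$ is independent, uniform on $\tilde F$ and zero elsewhere. Let $X$ be the set of violated checks.

The in-leaf sets of the lift are the lifts of those of $B$, and a ball that is a tree lifts to isomorphic balls. By Lemma 5, each copy of a check whose $(r+2)$-ball is a tree is violated with the same probability as the original check. Hence $\mathbb E|X|\le2\varepsilon nN$.

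**Step 1: choosing the fibers to discard.** With probability at least $1/2$ we have $|X|\le4\varepsilon nN$. For each such set $X$, keep only its part in the fibers where it has at most $\delta N/2$ elements. By Lemma 2, we can fix a $2\eta$-closed set $U(X)$ that contains this part and satisfies $|U(X)|\le8\varepsilon nN/\eta$.

Let $D(X)$ be the set of vertices of $B$ whose fibers contain more than $\delta N/2$ elements of $X\cup U(X)$. Then

$$
|D(X)|\le\frac{24\,\varepsilon n}{\eta\delta}. \tag{3}
$$

There are at most $2^n$ possible values of $D(X)$. Fix a value $D$ for which the family

$$
\mathcal X_0=\{X:\ |X|\le4\varepsilon nN,\ D(X)=D\}
$$

has probability at least $2^{-n-1}$. Let $(K_\tau)$ be the pruning sequence in $B$ that starts from $K_0=V\setminus D$.

**Step 2: making the family robust.** Put $s=\Delta^{r+2}$, which bounds the size of a ball of radius $r+1$. Let $\mathcal X_m$ consist of the sets within Hamming distance $ms$ of a member of $\mathcal X_0$. Probabilities cannot exceed $1$, so for some $m\le n+1$,

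$$
\mathbb P(X\in\mathcal X_{m+1})\le2\,\mathbb P(X\in\mathcal X_m). \tag{4}
$$

For each $X\in\mathcal X_{m+1}$, fix some $X_0\in\mathcal X_0$ within distance $(n+2)s$. Apply Lemma 2 to the closed set $U(X_0)$ and the additional vertices $X\setminus(X_0\cup\tilde D)$. Their number is bounded independently of $N$. They lie in fibers where $U(X_0)$ has at most $\delta N/2$ elements, so the union is small for large $N$.

Since $U(X_0)$ contains $X_0\setminus\tilde D$, we obtain a $3\eta$-closed set $\bar X$, depending only on $X$, with these properties:

- $\bar X\supseteq X\setminus\tilde D$;
- $|\bar X|\le9\varepsilon nN/\eta$;
- $\bar X$ stays small when any $s$ vertices outside $\tilde D$ are added.

Call a check of $B$ *exposed* if each of its copies is within distance $2\ell$ of $\bar X$ with probability at least $1/4$, conditionally on $X\in\mathcal X_{m+1}$. At most $\Delta^{2\ell+1}|\bar X|$ vertices are that close to $\bar X$. Therefore

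$$
\#\{\text{exposed checks}\}\le36\Delta^{2\ell+1}\varepsilon n/\eta . \tag{5}
$$

We claim that *every check $j\in F\cap K_T$ whose $(r+2)$-ball is a tree is exposed.* The next two steps prove this by contradiction.

**Step 3: changing one input.** Suppose that $j$ is not exposed. Choose a copy $\tilde\jmath$ for which the conditional probability above is less than $1/4$. Since $j\in K_T$, there is a kick for $(j,K_{T-1})$. Add it to $b_{\tilde\jmath}$, and call the new input $b'$. Because $j\in F$, the inputs $b$ and $b'$ have the same law.

Given $b$, the outputs at distance greater than $r$ from $\tilde\jmath$ have the same joint law under both inputs. Couple the two outputs $x,x'$ so that they agree there. Their violated sets $X,X'$ have the same law and differ in at most $s$ checks.

The event $X\in\mathcal X_m$ thus implies $X,X'\in\mathcal X_{m+1}$. Consider the event that $X\in\mathcal X_{m+1}$ and $\bar X$ is within distance $2\ell$ of $\tilde\jmath$. By (4), its probability is less than $\frac12\mathbb P(X\in\mathcal X_m)$. The same holds for $X'$. Hence there is an outcome in which $\bar X$ and $\bar X'$ are both defined and both lie at distance greater than $2\ell$ from $\tilde\jmath$.

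Fix this outcome and put $y=x'-x$. At every check outside $\tilde D\cup\bar X\cup\bar X'$, both outputs are correct. At these checks $\tilde Ay$ vanishes, except at $\tilde\jmath$, where it equals the kick.

**Step 4: extracting a branching tree.** Identify the $(r+2)$-ball around $\tilde\jmath$ with the one around $j$, and root it at its center. All active vertices have depth at most $r+1$. Build a subtree $Y$ from the root as follows: the children of a vertex at depth $d$ are its active neighbors at depth $d+1$ that lie in $K_{T-d-1}$.

A vertex of $Y$ at depth $d$ then lies in $K_{T-d}$. The tree $Y$ avoids $\tilde D$ and has at most $s$ vertices, so $\bar X\cup Y$ and $\bar X'\cup Y$ are small. The root has a child, by the choice of the kick.

Let $v\notin\bar X\cup\bar X'$ be a vertex of $Y$ at depth $d\ge1$. It survives the pruning of $K_{T-d-1}$, so (1) gives

$$
\deg_Yv\ \ge\ \sigma_{K_{T-d-1}}(v)+2\ \ge\ 2 .
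$$

If $\deg_Yv=2$, then $v$ has slack $0$ in $K_{T-d-1}$, and its weak component there is stable.

A path of such vertices of degree $2$ must descend, because each has only one child. Write it as $v_d,\dots,v_{d'}$, indexed by depth. We show by downward induction on $a$ that $v_a,\dots,v_{d'}$ lie in one stable component of $K_{T-a-1}$.

This holds for $a=d'$. For the inductive step, the stable component of $K_{T-a-2}$ containing $v_{a+1},\dots,v_{d'}$ survives into $K_{T-a-1}$. Its slacks there are still at most $0$, and it is adjacent to $v_a$. So it lies in the weak component of $v_a$, which is stable.

The path therefore has fewer than $\ell$ vertices. Lemma 3 now applies to $Y$, $\bar X$ and $\bar X'$. But $Y$ is a tree, and both closed sets are at distance greater than $2\ell$ from its root. This contradiction proves the claim.

**Step 5: counting deletions.** Let $\Sigma$ consist of the checks given by Lemma 1 together with all of $F\cap K_T$. By the claim, (3), (5) and (2),

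$$
|\Sigma|\le\Delta|D|+\frac n\ell+\varepsilon n+\frac{36\Delta^{2\ell+1}\varepsilon n}{\eta}\le\frac{2n}\ell .
$$

After $t$ rounds of the out-leaf stage on $B-\Sigma$, no check of $F$ remains. Since $2z/\ell\le\theta$, Lemma 6 completes the proof. ∎

## IV. Results

### A. Result on random graphs

Let $B$ be drawn from the bipartite configuration model. Assume that its empirical degree distributions converge to $P_\pm$, and that their means converge to the means $c_\pm\in(0,\infty)$ of $P_\pm$. Put $Q_\pm(k)=kP_\pm(k)/c_\pm$. Degrees need not be bounded. Parallel edges carry separate vectors. The field and the coefficients are arbitrary, subject to general position, and may depend on the graph.

We use the standard fact that, for each fixed radius, the empirical law of the neighborhoods converges in probability to that of the corresponding two-type Galton–Watson tree. Define

$$
\begin{aligned}
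g(u)&=\sum_kQ_-(k)\,\mathbb P\big[\mathrm{Bin}(k-1,1-u)\le z-1\big],\\
H(u)&=\sum_kQ_+(k)\big[1-(1-g(u))^{k-1}\big].
\end{aligned} \tag{6}
$$

The map $H$ is continuous and nondecreasing on $[0,1]$. In the notation of [1], its least fixed point is $\beta^+$ and its greatest is $1-\alpha^+$.

**Theorem 2.**

(a) *Suppose that $H(u)\le u$ for all $u\in[\beta^+,1]$. Then for every $\varepsilon>0$ there is an $r$ such that, with high probability, some $r$-local algorithm has energy at most $\varepsilon$.*

(b) *Suppose that $H(u)>u$ for some $u>\beta^+$. Then there is an $\varepsilon>0$ such that, for every fixed $r$, with high probability all $r$-local algorithms have energy greater than $\varepsilon$.*

Part (a) is a percolation calculation, given in Appendix C. The following lemma is also proved there.

**Lemma 7.** *In case (b) there are $\Delta$ and $\ell$ with the following property. In the limit tree rooted at a check, let $K_0$ consist of the vertices of degree at most $\Delta$. With positive probability, the root lies in every $K_\tau$ and in no $L_t$.*

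*Proof of Theorem 2(b).* Take $\Delta$ and $\ell$ from Lemma 7. Let $K_0$ be the set of vertices of $B$ with degree at most $\Delta$, and let $G$ be the graph it induces. By Appendix B, there is a $\delta'>0$ such that $G$ is sparse with high probability, with a single class and $M=\delta'n$.

Fix a small $\varepsilon$ and any $r$, and put $T=\lceil1/\varepsilon\rceil$. Let $J$ be the set of checks in $K_T\setminus L_{r+2}$ whose $2\ell$-ball is a tree and whose $(r+1)$-ball has at most $\sqrt n$ vertices. Membership in $K_T\setminus L_{r+2}$ is determined by a ball of fixed radius. Lemma 7 therefore gives $|J|\ge\kappa n$ with high probability, where $\kappa>0$ depends on neither $\varepsilon$ nor $r$. The sets $Z(K_\tau)$ are disjoint, so we can choose $\tau<T$ with $|Z(K_\tau)|\le\varepsilon n$.

Suppose that an $r$-local algorithm has energy at most $\varepsilon$. Give it the input $Ax^*+\xi$, where $\xi$ is uniform outside $L_{r+2}$ and zero on $L_{r+2}$. By Lemma 5, its violated set satisfies $\mathbb E|X|\le2\varepsilon n$. Thus $|X|\le16\varepsilon n$ with probability at least $7/8$.

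For each such $X$, Lemma 2 gives a $2\eta$-closed, and hence $3\eta$-closed, set

$$
\bar X\supseteq(X\cap K_0)\cup Z(K_\tau),\qquad|\bar X|\le34\varepsilon n/\eta .
$$

Here we choose $\varepsilon$ so small that $34\varepsilon/\eta\le\delta'/2$ and $34\Delta^{2\ell+1}\varepsilon/\eta<\kappa/4$. By averaging, some $j\in J$ is within distance $2\ell$ of $\bar X$ in $G$ with probability less than $1/4$.

Add a kick for $(j,K_\tau)$ to the input, and couple the outputs as in Step 3 above. With probability at least $1-2(1/8+1/4)>0$, both closures are defined and lie at distance greater than $2\ell$ from $j$. In such an outcome, let $Y$ be the component of $j$ in the graph induced by the active vertices of $K_\tau$. It has an edge and at most $\sqrt n$ vertices.

A vertex of $Y$ outside $\bar X\cup\bar X'\cup\{j\}$ is not in $Z(K_\tau)$. By (1) it has degree at least $2$. If its degree is exactly $2$, it lies in a stable component, so a path of such vertices has fewer than $\ell$ vertices. This contradicts Lemma 3, since the $2\ell$-ball around $j$ is a tree. ∎

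### B. Comparison with the percolation theory

The theory of [1] predicts no core when $1-\alpha^+-\beta^+=0$. Then $H$ has a single fixed point, and Theorem 2(a) applies. Suppose instead that there is a core and that $H'(1-\alpha^+)<1$. Then $H(u)>u$ just below $1-\alpha^+$, and Theorem 2(b) applies. Thus, whenever the greatest fixed point is linearly stable, a core is exactly what stops local algorithms. The theorem also decides the marginal and unstable cases.

For random $k$-XORSAT with $k\ge3$ and $\phi$ equations per variable, we have $H(u)=1-\exp(-k\phi u^{k-1})$ and $\beta^+=0$. Local algorithms reach arbitrarily small energy if and only if

$$
\phi\le\phi_d=\inf_{0<u<1}\frac{-\ln(1-u)}{k\,u^{k-1}} .
$$

This is the clustering threshold of [3,4,6,7]. There are no in-leaves here, so by Lemma 5 the same statement holds for uniformly random $b$.

### C. Result on structured graphs

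Theorem 1 permits degree correlations, communities and spatial coupling, provided that degrees are bounded and short cycles are rare. Two binary examples with $z=1$ show why it has the stated form.

*Deletions are necessary.* A long cycle has no leaves, so GLRB alone does nothing. Deleting a small fraction of evenly spaced checks cuts it into bounded paths, which can be solved locally.

*The tree-like hypothesis is necessary.* Take disjoint copies of the invertible system with rows $(1,1,0)$, $(0,1,1)$ and $(1,1,1)$. A local algorithm solves it exactly. No copy has a leaf of either kind, so GLRB needs $n/6$ deletions.

## V. Conclusion

We have studied local algorithms for linear systems with $z$ equations in general position at each check. On tree-like graphs of bounded degree, any such algorithm with small energy can be replaced by a few deletions followed by GLRB, at a constant-factor cost in rounds. On uncorrelated random graphs, the boundary of local solvability is given by the same map that governs core percolation.

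The main theorem concerns the regime of small energy. It does not say that leaf removal attains the best energy when a core persists, and we do not know whether the bound $C/\ln(1/\varepsilon)$ can be improved to a power of $\varepsilon$. We have also not addressed the clustering of exact maximum $z$-matchings. On graphs with many short cycles leaf removal is too weak, and it remains to decide whether linear local algorithms are as strong as all others there.

## Appendix A: GLRB as a solver

A check removed in the out-leaf stage has at least $z$ neighbors that were removed in earlier rounds. Choose $z$ of them as its *pivots*. When a pivot of $j$ was removed, $j$ was its only remaining check. Hence different checks have disjoint pivots, and all other checks of a pivot were gone before it was removed. The pivot edges are the matched edges of this stage.

*Proof of Theorem 1(a).* Work on $B-\Sigma$. Once the values of $x^*$ on $R_{m-1}$ are known, a check of $L_m$ has at most $z$ unknowns. General position determines them. Thus $2t$ rounds of communication recover $x^*$ on $R_t$ and satisfy all checks in $L_t$.

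Give the value $0$ to the remaining variables that are not pivots. Then process the remaining checks in reverse order of removal, solving each for its $z$ pivots. Any other neighbor of a check either has a value already or is a pivot of a check removed later. This takes at most $2t$ further rounds. All operations are linear, and only checks of $\Sigma$ can be violated. ∎

*Proof of Lemma 6.* Put $F=V_-\setminus L_t$, and choose pivots in the given run. Let $L'$ be the set of checks of $L_t\setminus\Sigma$ removed in that run. Their $z|L'|$ pivots all lie in $R_t$. Let $\nu$ be the number of pivots of checks in $F$ that lie in $R_t$.

If $i\in R_t$ is a pivot, then every check adjacent to $i$ is in $\Sigma$ or is removed in the run. Thus $c(i)\in L'\cup(\Sigma\cap L_t)$. The map $c$ takes each value at most $z$ times, so

$$
z|L'|+\nu\le z|L'|+z|\Sigma\cap L_t| .
$$

Let $\Sigma'$ consist of $\Sigma\cap F$ and the checks of $F$ that have a pivot in $R_t$. Then $|\Sigma'|\le z|\Sigma|$. Since $\Sigma'\subseteq F$, the first $t$ rounds of the in-leaf stage on $B-\Sigma'$ are the same as on $B$.

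The graph left after these rounds has check set $F\setminus\Sigma'$ and contains all pivots of these checks. Every check adjacent to such a pivot lies in $F$, because the pivot is outside $R_t$. By induction on the round, the out-leaf stage removes each check of $F\setminus\Sigma'$, and each of its pivots, no later than in the given run. ∎

## Appendix B: Sparseness

*Proof of Lemma 4.* Choose the perfect matchings independently and uniformly. If the lift is not sparse, take an inclusion-minimal small set $U$ with $e(U)>(1+\eta)|U|$.

By minimality, every nonempty $S\subseteq U$ meets $e(U)-e(U\setminus S)>(1+\eta)|S|$ of the edges inside $U$. By the max-flow min-cut theorem, each of these edges can split one unit of weight between its ends so that every vertex receives at least $1+\eta$.

Let $n_v$ be the number of vertices of $U$ over $v$, and let $m_{vw}$ be the number of its edges over $vw$. Summing the weights within fibers gives nonnegative numbers with

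$$
m_{vw}=m_{vw}^v+m_{vw}^w,\qquad\sum_{w}m^v_{vw}\ge(1+\eta)n_v. \tag{7}
$$

Fix a set $U$ and numbers $(m_{vw})$ that admit such a splitting. The probability that $U$ has at least $m_{vw}$ edges over $vw$ is at most

$$
2^{n_v+n_w}\left(\frac{\min(n_v,n_w)}N\right)^{m_{vw}}\le2^{n_v+n_w}\left(\frac{n_v}N\right)^{m^v_{vw}}\left(\frac{n_w}N\right)^{m^w_{vw}} .
$$

For given $(n_v)$, there are at most $2^{n_v+n_w}$ choices of each $m_{vw}$ and at most $\prod_v(\mathrm eN/n_v)^{n_v}$ choices of $U$. Factors with $n_v=0$ are read as $1$. Using (7) and summing over all nonzero $(n_v)$, the probability that the lift is not sparse is at most

$$
\left(1+\sum_{1\le a\le\delta N}\Big[\mathrm e\,4^\Delta(a/N)^\eta\Big]^a\right)^{n}-1 .
$$

Each bracket is at most $1/2$, and it tends to $0$ for fixed $a$. By dominated convergence, the bound tends to $0$ as $N\to\infty$. ∎

Now consider the configuration model, which has $m=\Theta(n)$ edges. A fixed set of $a\le m/\Delta$ vertices of degree at most $\Delta$ spans more than $(1+\eta)a$ edges with probability at most $2^{\Delta a}(\Delta a/m)^{(1+\eta)a}$. A union bound over all such sets with $a\le\delta'n$ gives

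$$
\sum_{1\le a\le\delta'n}\big[C'(a/n)^\eta\big]^a
$$

for a constant $C'$. For small enough $\delta'$, this tends to $0$ by the same argument.

## Appendix C: Calculations on the limit tree

*Proof of Theorem 2(a).* Delete the $o(n)$ checks that have parallel edges. Then delete each check independently with probability $\theta$. In the new limit tree, $H$ is replaced by the map $H_\theta$ obtained by writing $(1-\theta)g$ for $g$ in (6).

We have $H_\theta(u)<H(u)$ unless both vanish. Hence $H_\theta(u)<u$ for all $u>\beta^+$, and every fixed point of $H_\theta$ is at most $\beta^+$. Every fixed point is also at least the iterate $H_\theta^m(0)$, which tends to $H^m(0)$ as $\theta\to0$. Since $H^m(0)\to\beta^+$, the gap between the least and greatest fixed points of $H_\theta$ tends to $0$.

Consider the following monotone equations for messages in $\{0,1\}$ on the directed edges of the tree.

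- A check sends $1$ exactly when at most $z-1$ of its other incoming messages are $0$.
- A variable sends $1$ exactly when at least one of its other incoming messages is $1$.

Let $\underline\mu$ and $\overline\mu$ be the least and greatest solutions. A given child of the root check sends it $1$ in these solutions with probabilities equal to the least and greatest fixed points of $H_\theta$.

Run both stages of GLRB without a time limit. Let $L$ and $R$ be the final sets of the in-leaf stage, and let $K$ be the set that survives both stages. If the root $j$ is in $K$, it has a neighbor $i\in K$. By induction on the iteration from zero, a variable that sends $1$ in $\underline\mu$ lies in $R$. So $\underline\mu_{i\to j}=0$.

On the other hand, put $1$ on both directions of every edge inside $K$. For each $i'\in R$, also put $1$ on $c(i')\to i'$ and on every $i'\to j'$ with $j'\ne c(i')$. Each of these messages remains $1$ when the equations are applied. They are therefore dominated by $\overline\mu$, and $\overline\mu_{i\to j}=1$. The probability that the root survives is thus at most $c_-$ times the gap between the fixed points.

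A root removed by the unlimited process is removed by $t$ rounds of GLRB for all large $t$. This is clear if it lies in $L$. Otherwise its removal uses finitely many variables outside $R$, all of whose checks lie outside $L$, so the same removals are valid after any number of in-leaf rounds.

Choose $\theta$ small and then $t$ large. By local convergence, with high probability the deleted checks and the checks surviving $t$ rounds number at most $\varepsilon n$ in total. Deleting the survivors as well does not change the first $t$ in-leaf rounds and cannot slow the out-leaf stage. The solver of Appendix A now has energy at most $\varepsilon$. ∎

*Proof of Lemma 7.* Let $H_\Delta$ be given by (6) with both sums restricted to $k\le\Delta$. Then $H_\Delta$ increases to $H$. For large $\Delta$, the polynomial $H_\Delta(u)-u$ has a positive maximum $\gamma$ on $[\beta^+,1]$. It is nonpositive at both endpoints, so the maximum is attained at a point $u>\beta^+$ with

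$$
H_\Delta(u)=u+\gamma,\qquad H_\Delta'(u)=1 .
$$

A *branch* is the subtree that starts at a child of the root check. We label a branch upward from a distant generation of variables. In that generation, each variable is independently alive with probability $u$ and then has label $1$. Dead variables have label $0$. Higher up we use these definitions.

- A check is alive if it has degree at most $\Delta$ and at most $z-1$ dead children.
- A variable is *eligible* if it has degree at most $\Delta$ and an alive child.
- A grandchild is *pivotal* for a variable if switching it between alive and dead changes the eligibility of that variable.
- The *height* of an eligible variable is $1$ plus the largest label of a pivotal grandchild. The maximum of the empty set is $0$.

A variable is eligible with probability $u+\gamma$. We discard the part of this event of probability $\gamma$ on which the height is largest, breaking ties with independent coins. In the remaining part, the variable is alive and its label is its height. Every generation is then alive with probability $u$.

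We claim that in every generation

$$
\mathbb P(\text{label}>a)\le(u-a\gamma)_+,\qquad a=0,1,2,\dots \tag{8}
$$

This holds in the starting generation. By Russo's formula, the expected number of pivotal grandchildren is $H'_\Delta(u)=1$. Whether a grandchild is pivotal is independent of its own label. So for $a\ge1$, the probability of being eligible with height greater than $a$ is at most $(u-(a-1)\gamma)_+$. Discarding the largest heights gives (8). In particular, all labels are at most $\Lambda=\lceil1/\gamma\rceil$.

Suppose that the top variable of the branch is alive, and take its component of alive vertices. Count its parent as present. All vertices of this component above the starting generation have nonnegative slack and degree at most $\Delta$. If a variable and its child in the component both have slack $0$, then every alive child of that check is pivotal and has a smaller label than the variable. So a descending path of vertices of slack $0$ contains at most $\Lambda$ variables.

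For every starting depth, the branch contains a subtree with these properties with probability at least $u$. These events decrease with the depth. By compactness, with probability at least $u$ it contains such a subtree with no depth limit.

Until the root becomes an in-leaf, the in-leaf stage acts in each branch as if that branch were alone. In a branch alone, it reaches the top variable with probability $\lim_mH^m(0)=\beta^+$. Hence, with probability at least $u-\beta^+>0$, a branch contains the subtree above and its top variable is never reached.

There is a $k$ with $z+1\le k\le\Delta$ and $P_-(k)>0$, since otherwise $H_\Delta$ would be constant. With positive probability, the root has degree $k$ and all its branches are of the kind just described. It is then never an in-leaf.

Let $K$ consist of the root and the $k$ subtrees. We have $K\subseteq K_0$, and all slacks in $K$ are nonnegative. A weak component of $K$ extends at most $2\Lambda$ levels below its top vertex. It therefore has fewer than $\ell=\Delta^{2\Lambda+1}$ vertices.

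Finally, suppose that $K\subseteq K_\tau$. A vertex of $K$ with slack at most $0$ in $K_\tau$ has slack $0$ in both sets, and so has no neighbor in $K_\tau\setminus K$. Any weak component of $K_\tau$ that meets $K$ thus lies inside a weak component of $K$ and is stable. Hence $K\subseteq K_{\tau+1}$, and by induction the root lies in every $K_\tau$. ∎
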